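\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Reg}{Reg}

\title{Rank-Induced PL Mirror Descent Has Linear Regret:\\
A Short Counterexample and a Corrected Second-Order Bound for Sleeping Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the main theorem of \citet{Zhang2025}, a second-order regret bound for \emph{Rank-Induced Plackett--Luce Mirror Descent (RIPLM)}, is false. It therefore has no proof, simpler or otherwise. A one-paragraph argument with three experts forces regret $T/12$. A single sequence with $64$ experts forces regret $T/200$ for all parameter values at once, so tuning in hindsight does not help. We then give a short, self-contained proof of a corrected bound for exponential weights over rankings with a \emph{Plackett--Luce (PL)} prior. This algorithm is not efficient, and its bound has a larger divergence and an additive term. Lower bounds show that the original divergence cannot be kept and that an additive term is needed.
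\end{abstract}

\section{From PL Scores to Mixtures of Rankings}

\citet{Zhang2025} claims that updating one score per expert gives variance-adaptive regret for sleeping experts. We state this claim and then recall two lines of earlier work that bear on it.

\subsection{The Benchmarks and the Claimed Bound}

There are $N\ge2$ experts. In round $t$ the learner sees a nonempty awake set $E_t\subseteq[N]$, plays a distribution $p_t$ on it, and sees losses $\ell_{t,i}\in[0,1]$ for $i\in E_t$. Priors $\pi$ and comparators $u$ are distributions on $[N]$ with full support. Write $u_E$ for $u$ conditioned on $E$, and $\sigma(E)$ for the first element of $E$ in a ranking $\sigma\in S_N$. The regrets against the \emph{distributional} and \emph{rank} benchmarks are
\[
\Reg_T(u)=\sum_{t=1}^T\langle p_t-u_{E_t},\ell_t\rangle,
\qquad
\Reg_T(\sigma)=\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_{t,\sigma(E_t)}\big).
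\]
Let $v_t=\sum_{i\in E_t}p_t(i)(\ell_{t,i}-\langle p_t,\ell_t\rangle)^2\le\frac14$ and $V_T=\sum_{t\le T}v_t$. Theorem~1 of \citet{Zhang2025} asserts that RIPLM, at any fixed temperature $\tau>0$ and with any prior $\pi$, satisfies
\begin{equation}\label{eq:claim}
\Reg_T(u)\le C\,\frac{\sqrt N}{\tau}\sqrt{V_T\big(\KL(u\|\pi)+\ln\ln(1+T)\big)}
\end{equation}
for every $u$, with a universal constant $C$. For fixed $N$, $\tau$ and $\pi$, the right side is $O(\sqrt{T\ln\ln T})$, uniformly in $u$. Linear regret therefore refutes the claim.

\subsection{Second-Order Bounds over Rankings}

\citet{KNS2010} treat the $N!$ rankings as experts and show that the minimax rank regret has order $\sqrt{TN\ln N}$. \citet[Theorem~5]{CMS2007} tune exponential weights by the learner's own variance and obtain regret $O(\sqrt{V_T\ln M}+\ln M)$ for $M$ experts. Together these give rank regret $O(\sqrt{V_TN\ln N}+N\ln N)$. \citet{Zhang2025} attributes a bound of this type, and the use of PL models to relate the two benchmarks, to \citet{BOH2022}. We know that report only through this account. The PL model is due to \citet{Luce1959} and \citet{Plackett1975}, and \citet{Ailon2013} uses it for online ranking.

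\subsection{Obstacles to Learning with Scores}

\citet{KS2014} show that efficient no-regret learning against rankings would give an efficient PAC learner for DNF formulas. This already casts doubt on \eqref{eq:claim}. Our counterexamples need no complexity assumption. The first uses a three-cycle, as does the lower bound of \citet[Theorem~5]{AM2007} for deterministic ranking from pairwise preferences. The second uses the slow escape of gradient methods from a saturated softmax, studied by \citet{Mei2020}. We know of no earlier refutation of \eqref{eq:claim}.

\subsection{Motivation for the Correction}

Our negative results call for three changes, each needed even if the other two are made.
\begin{itemize}[leftmargin=*]
\item The algorithm must change, since RIPLM has linear regret (Theorems~\ref{thm:cycle} and~\ref{thm:cube}).
\item The divergence must change, since $\KL(u\|\pi)$ barely registers the order of experts of small mass, who may be the only ones awake (Theorem~\ref{thm:kl}).
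\item An additive term is needed whenever $p_t$ is computed deterministically (Theorem~\ref{thm:additive}).
\end{itemize}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:dist} show that these changes suffice once the factor $1/\tau$, an artifact of scaling, is removed.

\section{RIPLM and PL-Hedge}

\subsection{Algorithms}

RIPLM has parameters $\tau,\eta,\delta>0$. It starts from scores $s_i=\tau\ln\pi_i$ and accumulators $G_i=0$. In round $t$ it plays $p_t(i)\propto e^{s_i/\tau}$ on $E_t$. Then, for each $i\in E_t$, it sets
\begin{equation}\label{eq:riplm}
g_i=\frac{p_t(i)}{\tau}\big(\ell_{t,i}-\langle p_t,\ell_t\rangle\big),\qquad
G_i\gets G_i+g_i^2,\qquad
s_i\gets s_i-\frac{\eta\,g_i}{\sqrt{G_i+\delta}}.
\end{equation}

The \emph{PL law} $P_u$ on $S_N$ is the law of the order in which the experts appear when drawn without replacement, with probabilities proportional to $u$. Our replacement for RIPLM is exponential weights with prior $P_\pi$.

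\begin{algorithm}[h]
\caption{PL-Hedge with prior $\pi$ and budget $K\ge1$}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Set $\lambda_t=\sqrt{K/(K+V_{t-1})}$, where $V_0=0$.
\State Form the distribution $w_t(\sigma)\propto P_\pi(\sigma)\exp\big(\lambda_t\Reg_{t-1}(\sigma)\big)$ on $S_N$.
\State Given $E_t$, play $p_t(i)=w_t\{\sigma:\sigma(E_t)=i\}$ and receive $\ell_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection*{Implementation Notes}
Given $K$, PL-Hedge needs neither $T$ nor $V_T$ in advance. A direct implementation stores $N!$ weights, and we make no claim of efficiency.

\subsection{Explicit Counterexamples}

The \emph{duel} $i\succ j$ is a round with $E_t=\{i,j\}$, $\ell_{t,i}=0$ and $\ell_{t,j}=1$.

\begin{theorem}[Linear regret with three experts]\label{thm:cycle}
Let $N=3$. Suppose that an algorithm computes scores $s_t\in\mathbb R^3$ and a temperature $\tau_t>0$ deterministically from rounds $1,\dots,t-1$, and plays $p_t(i)\propto e^{s_{t,i}/\tau_t}$ on $E_t$. For every $T$ there are a sequence of $T$ duels and a cyclic shift $u$ of $\frac1{133}(121,11,1)$ such that
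\[
\Reg_T(u)\ge T/12.
\]
In particular, \eqref{eq:claim} is false for every $C$, $\tau$ and $\pi$.
\end{theorem}

\begin{proof}
Read indices modulo $3$. Scores cannot strictly decrease all the way around a cycle, so in round $t$ some $i$ has $s_{t,i}\le s_{t,i+1}$. Present the duel $i\succ i+1$, on which the algorithm loses at least $1/2$. One of the three duels is presented at most $T/3$ times. After a cyclic relabeling, it is $3\succ1$. The comparator $u=\frac1{133}(121,11,1)$ loses at most $1$ on that duel and exactly $1/12$ on each of the other two. Hence $\Reg_T(u)\ge T/2-T/3-T/12=T/12$.
\end{proof}

Since the scores are deterministic, the sequence can be written down before play starts. The theorem covers RIPLM with cooling, with restarts, and with parameters that depend on $T$. However, the derivation of \eqref{eq:claim} optimizes $\eta$ at the end. One could therefore read the claim as saying only that each sequence and comparator admit \emph{some} good $\eta$. That reading fails too.

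\begin{theorem}[One sequence for all parameters]\label{thm:cube}
Let $N=64$ and let $\pi$ be uniform. There is a ranking $\sigma$ with the following property, where $u$ gives the $k$-th expert of $\sigma$ mass proportional to $400^{-k}$. For every positive multiple $T$ of $200$ there is a sequence of $T$ duels on which, for all $\tau,\eta,\delta>0$, RIPLM has
\[
\Reg_T(u)\ge T/200\qquad\text{and}\qquad\Reg_T(\sigma)\ge T/200.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Place the experts on the cube $\{0,1\}^6$ and train RIPLM along each direction in turn. If it learns slowly, it loses on many edges. If it learns quickly, the six score gaps add up between two opposite corners. The gradient there is then too small for RIPLM to recover when the lower corner starts to win. Appendix~A gives the complete proof.
\end{proof}

This example also refutes the two corollaries of \eqref{eq:claim} in \citet{Zhang2025}. For the first, note that $u$ is a rank-induced PL comparator. The second concerns the rank benchmark and allows an extra term $O(Te^{-1/\tau})$, which is below $T/400$ for a small fixed $\tau$.

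\subsection{Explicit Regret Bounds}

\begin{theorem}[Corrected second-order regret]\label{thm:upper}
Run PL-Hedge with prior $\pi$ and budget $K\ge1$. For every sequence, every $T$ and every $u$ with $\KL(P_u\|P_\pi)\le K$,
\[
\Reg_T(u)\le4\sqrt{KV_T}+K.
\]
The same bound holds for $\Reg_T(\sigma)$ whenever $P_\pi(\sigma)\ge e^{-K}$.
\end{theorem}

The point is that $\Reg_T(u)$ is a linear function of $P_u$. The rest is the variance argument of \citet{CMS2007}, with the changing learning rate handled by monotonicity as in \citet{dR2014}.

\begin{proof}
For $\lambda>0$ put
\[
\Phi_t(\lambda)=\frac1\lambda\ln\E_{\sigma\sim P_\pi}e^{\lambda\Reg_t(\sigma)}.
\]
Then $\Phi_0=0$, and $\Phi_t$ is nondecreasing in $\lambda$ by the power mean inequality. Under $w_t$, the increment $r_t(\sigma)=\langle p_t,\ell_t\rangle-\ell_{t,\sigma(E_t)}$ has mean $0$ and variance $v_t$. Since $|\lambda_tr_t|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
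\[
\Phi_t(\lambda_t)-\Phi_{t-1}(\lambda_t)=\frac1{\lambda_t}\ln\E_{w_t}e^{\lambda_tr_t}\le\lambda_tv_t.
\]
Let $b_t=\sqrt{K+V_t}$, so that $b_t\le2b_{t-1}$ because $v_t\le K$. The rates $\lambda_t$ are nonincreasing, so summing gives
\[
\Phi_T(\lambda_T)\le\sum_{t=1}^T\lambda_tv_t
=\sqrt K\sum_{t=1}^T\frac{b_t^2-b_{t-1}^2}{b_{t-1}}
\le3\sqrt K\,(b_T-b_0)\le3\sqrt{KV_T}.
\]
Let $Q$ be a distribution on $S_N$ with $\KL(Q\|P_\pi)\le K$. For any function $h$, Jensen's inequality gives $\ln\E_{P_\pi}e^h\ge\ln\E_Q[e^hP_\pi/Q]\ge\E_Qh-K$. Taking $h=\lambda_T\Reg_T$ yields
\[
\E_{\sigma\sim Q}\Reg_T(\sigma)\le\Phi_T(\lambda_T)+\frac K{\lambda_T}\le4\sqrt{KV_T}+K.
\]
For a ranking, let $Q$ be a point mass. For a comparator $u$, let $Q=P_u$. Then $\sigma(E_t)$ has law $u_{E_t}$ by Lemma~\ref{lem:pl}(i) below, so the left side equals $\Reg_T(u)$.
\end{proof}

To compare this with \eqref{eq:claim}, define $D(u\|\pi)=\max_{\emptyset\ne E\subseteq[N]}\KL(u_E\|\pi_E)$.

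\begin{corollary}[Distributional benchmark]\label{cor:dist}
Let $T\ge5$ and $B\ge0$, and take $K=N(B+\ln\ln(1+T))$. For every $u$ with $D(u\|\pi)\le B$, PL-Hedge satisfies
\[
\Reg_T(u)\le4\sqrt N\sqrt{V_T\big(B+\ln\ln(1+T)\big)}+N\big(B+\ln\ln(1+T)\big).
\]
\end{corollary}

\begin{proof}
We have $K\ge2\ln\ln6>1$, and $\KL(P_u\|P_\pi)\le NB\le K$ by Lemma~\ref{lem:pl}(ii).
\end{proof}

The budget depends on $B$, much as the optimized $\eta$ in \citet{Zhang2025} depends on the comparator. The term $\ln\ln(1+T)$ is kept only for comparison, since $K=\max\{1,NB\}$ also works.

\begin{corollary}[Rank benchmark]\label{cor:rank}
With uniform $\pi$ and $K=N\ln N$, PL-Hedge has regret at most $4\sqrt{V_TN\ln N}+N\ln N$ against all $\sigma$ and all $u$ simultaneously.
\end{corollary}

\begin{proof}
Here $P_\pi$ is uniform on $S_N$, so $\KL(Q\|P_\pi)\le\ln N!\le K$ for every $Q$.
\end{proof}

This recovers the known bound from Section~1.2. It remains to prove the two standard properties of the PL law used above.

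\begin{lemma}[Restrictions of the PL law]\label{lem:pl}
(i) If $\sigma\sim P_u$ and $E\ne\emptyset$, then $\sigma(E)\sim u_E$.
(ii) $\KL(u\|\pi)\le\KL(P_u\|P_\pi)\le N\,D(u\|\pi)$.
\end{lemma}

\begin{proof}
(i) Condition on the step at which a draw first lands in $E$, and on the earlier draws. All of $E$ is still available at that step, so the draw has law $u_E$.

(ii) Let $A_k$ be the set of experts remaining before draw $k$. By the chain rule,
\[
\KL(P_u\|P_\pi)=\sum_{k=1}^N\E_{P_u}\KL(u_{A_k}\|\pi_{A_k}).
\]
The first term is $\KL(u\|\pi)$, and every term lies in $[0,D(u\|\pi)]$.
\end{proof}

\begin{remark}[Where the original argument fails]
Section~A.2 of \citet{Zhang2025} applies a mirror descent inequality to the loss as a function of the scores. This function is not convex. On the duel $i\succ j$ it equals $1/(1+e^z)$ with $z=(s_i-s_j)/\tau$, which is strictly concave for $z<0$. For fixed parameters the right side of the inequality in that section is $O(\sqrt T)$, so Theorem~\ref{thm:cycle} refutes it.
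\end{remark}

\begin{remark}[The temperature]
Replacing $(\tau,\eta,\delta)$ by $(c\tau,c\eta,\delta/c^2)$ multiplies all scores by $c$ and leaves every $p_t$ unchanged. Yet it divides the right side of \eqref{eq:claim} by $c$. This is why the corrected bound has no factor $1/\tau$. None of our counterexamples relies on this rescaling.
\end{remark}

\section{Minimax Lower Bounds}

Replacing RIPLM by another algorithm does not rescue \eqref{eq:claim}. In this section $\pi$ is uniform.

\begin{theorem}[The divergence must change]\label{thm:kl}
Let $N=2m\ge4$, let $d=\sum_{k=1}^m\lfloor\log_2k\rfloor$, and let $T=dn$ for an integer $n\ge1$. For every online algorithm, possibly randomized, there are a sequence of $T$ duels and a comparator $u$ with
\[
\KL(u\|\pi)\le\ln2\qquad\text{and}\qquad\E\Reg_T(u)\ge\tfrac14\sqrt{dT}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Sort half of the experts by binary insertion, deciding each comparison by $n$ random duels. Put most of the mass of $u$ on the other half, which never wakes. Appendix~B.1 gives the complete proof.
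\end{proof}

Here $d=\Theta(N\ln N)$, so the rate is that of \citet{KNS2010}. The block construction is that of \citet{BPS2009}. We add only that the comparator can have bounded divergence from $\pi$.

To apply the theorem, take $n=\lceil e^{(\ln N)^2}\rceil$ and let $N\to\infty$ with $\tau$ fixed. The regret is $\Omega(\sqrt{TN\ln N})$, while the right side of \eqref{eq:claim} is $O(\sqrt{TN\ln\ln N})$. Any fixed polynomial in $N$ and $\ln T$ is $o(\sqrt T)$ here, so adding one to \eqref{eq:claim} does not help.

\begin{theorem}[An additive term is needed]\label{thm:additive}
Let $N=2$, $T\ge4$ and $E_t=\{1,2\}$ for all $t$. For every algorithm that computes $p_t$ deterministically, there are losses in $[0,1]$ and a comparator $u$ with
\[
\Reg_T(u)>\tfrac16\,T^{1/4}\sqrt{V_T}.
\]
\end{theorem}

The proof is in Appendix~B.2. In this setting $D(u\|\pi)=\KL(u\|\pi)\le\ln2$. So \eqref{eq:claim} fails with either divergence, even when no expert ever sleeps.

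\section{Conclusion}

The bound \eqref{eq:claim} cannot be proved, because RIPLM has linear regret however it is tuned. A bound of the same shape holds for PL-Hedge, with the divergence maximized over awake sets and with an additive term. For the uniform prior, its worst-case rate $\sqrt{TN\ln N}$ matches Theorem~\ref{thm:kl} up to a constant.

We leave two questions open: (i) whether one algorithm can satisfy Corollary~\ref{cor:dist} for all $B$ at once, up to constants, and (ii) which families of awake sets allow PL-Hedge to run in polynomial time.

\begin{thebibliography}{99}

\bibitem[Ailon(2013)]{Ailon2013}
N.~Ailon. Online ranking: Discrete choice, Spearman correlation and other feedback. arXiv:1308.6797, 2013.

\bibitem[Ailon and Mohri(2007)]{AM2007}
N.~Ailon and M.~Mohri. An efficient reduction of ranking to classification. arXiv:0710.2889, 2007.

\bibitem[Ben-David et~al.(2009)]{BPS2009}
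S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem[Bergam et~al.(2022)]{BOH2022}
N.~Bergam, A.~\"Ozcan, and D.~Hsu. Second-order bounds for sleeping experts. Class report, Columbia University, 2022.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007. arXiv:math/0602629.

\bibitem[de~Rooij et~al.(2014)]{dR2014}
S.~de~Rooij, T.~van~Erven, P.~Gr\"unwald, and W.~Koolen. Follow the leader if you can, hedge if you must. \emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem[Kanade and Steinke(2014)]{KS2014}
V.~Kanade and T.~Steinke. Learning hurdles for sleeping experts. \emph{ACM Transactions on Computation Theory}, 6(3), 2014.

\bibitem[Kleinberg et~al.(2010)]{KNS2010}
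R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80:245--272, 2010.

\bibitem[Luce(1959)]{Luce1959}
R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem[Mei et~al.(2020)]{Mei2020}
J.~Mei, C.~Xiao, B.~Dai, L.~Li, C.~Szepesv\'ari, and D.~Schuurmans. Escaping the gravitational pull of softmax. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Plackett(1975)]{Plackett1975}
R.~L. Plackett. The analysis of permutations. \emph{Applied Statistics}, 24(2):193--202, 1975.

\bibitem[Zhang(2025)]{Zhang2025}
T.~Zhang. Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts. arXiv:2509.18138, 2025.

\end{thebibliography}

\appendix
\section*{Appendix A: Full Proof of Theorem~\ref{thm:cube}}

\subsection*{A.1 The update on a duel}

Let $f(z)=1/(1+e^z)$ and $\varphi(z)=f(z)f(-z)$. Since $\varphi(z)=e^{-|z|}/(1+e^{-|z|})^2$,
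\begin{equation}\label{eq:phi}
\tfrac14e^{-|z|}\le\varphi(z)\le e^{-|z|}.
\end{equation}

\begin{lemma}[Gap recursion]\label{lem:duel}
Suppose that RIPLM meets the duel $i\succ j$ with $G_i=G_j$ and gap $z=(s_i-s_j)/\tau$. Then it loses $f(z)$, the two accumulators increase to a common value $G$, and $s_i+s_j$ is unchanged. The new gap is
\[
z+\gamma(G)\varphi(z),\qquad\text{where}\quad\gamma(G)=\frac{2\eta}{\tau^2\sqrt{G+\delta}}.
\]
\end{lemma}

\begin{proof}
The loss is $p_t(j)=f(z)$, so $g_j=-g_i=\varphi(z)/\tau$. Substitute in \eqref{eq:riplm}.
\end{proof}

\subsection*{A.2 The sequence and the comparator}

Write $T=200n$ and identify the experts with the vertices of $\{0,1\}^6$. Let $\mathbf0$ and $\mathbf1$ be the all-zero and all-one vertices.
\begin{itemize}[leftmargin=*]
\item In phase $k=1,\dots,6$, go through the $32$ edges in direction $k$. On each edge present $n$ duels, all won by the endpoint whose $k$-th coordinate is $1$.
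\item In the final phase, present $\mathbf0\succ\mathbf1$ for $8n$ rounds.
\end{itemize}
This makes $6\cdot32n+8n=T$ rounds.

Let $\sigma$ put $\mathbf0$ first, followed by the other vertices in nonincreasing order of their number of ones. It picks the winner in every round except the $6n$ rounds on edges at $\mathbf0$. In any duel, $u$ gives the lower-ranked expert conditional probability at most $1/400$. Thus $\sigma$ loses $6n$, and $u$ loses at most $6n+T/400=6.5n$. It suffices to show that RIPLM loses at least $7.5n$.

\subsection*{A.3 The scores after each phase}

\begin{lemma}[Gaps add]\label{lem:add}
There are $a_1,\dots,a_6>0$ such that, after phase $k\le6$, all accumulators are equal and
\[
s_x/\tau=-\ln64+\sum_{j\le k}a_j\big(x_j-\tfrac12\big)\qquad\text{for all }x\in\{0,1\}^6.
\]
During phase $k$, the gap on each edge in direction $k$ increases from $0$ to $a_k$.
\end{lemma}

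\begin{proof}
For $k=0$ this describes the initial state. By induction, all edges in direction $k$ begin phase $k$ with gap $0$ and the same accumulators. These edges partition the vertices. By Lemma~\ref{lem:duel} they all follow the same trajectory, along which the gap increases. Call its final value $a_k$. The score sum on each edge is preserved, so the endpoints move by $\pm\tau a_k/2$.
\end{proof}

\subsection*{A.4 Proof of Theorem~\ref{thm:cube}}

\begin{proof}
Choose a phase $k$ for which $a=a_k$ is smallest. Every duel of this phase has gap in $[0,a]$. If $e^a\le3$, each of these $32n$ duels costs at least $f(a)\ge1/4$. Then RIPLM loses at least $8n$, and we are done.

Suppose that $e^a>3$. Let $G_*$ be the common accumulator at the end of phase $k$, and put $\gamma_*=\gamma(G_*)$. Accumulators never decrease, so $\gamma(G)\ge\gamma_*$ in phase $k$ and $\gamma(G)\le\gamma_*$ in the final phase. Summing the $n$ increments on one edge of phase $k$ and using \eqref{eq:phi} gives
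\[
a\ge n\gamma_*e^{-a}/4,\qquad\text{that is,}\qquad\gamma_*\le4ae^a/n.
\]
By Lemma~\ref{lem:add}, the final phase begins with equal accumulators and with gap
\[
z=(s_{\mathbf0}-s_{\mathbf1})/\tau=-(a_1+\dots+a_6)\le-6a.
\]
Whenever $z\le-5a$, one round increases $z$ by at most
\[
\gamma_*e^{-5a}\le\frac{4ae^{-4a}}n<\frac{4a}{81n}<\frac a{8n}.
\]
By induction, $z\le-6a+ra/(8n)\le-5a$ after $r\le8n$ rounds. Each round of the final phase therefore costs at least $f(-5a)>243/244$. RIPLM loses more than $8n\cdot243/244>7.5n$, as required.
\end{proof}

\section*{Appendix B: Full Proofs of Theorems~\ref{thm:kl} and~\ref{thm:additive}}

\subsection*{B.1 Proof of Theorem~\ref{thm:kl}}

\paragraph{Construction.}
We build a random ranking of experts $1,\dots,m$ by insertion. When expert $k$ arrives, the current list has $k$ slots. Keep the first $2^{\lfloor\log_2k\rfloor}$ slots as candidates. While more than one candidate remains, let $j$ be the expert separating the two halves of the candidates. Present a block of $n$ duels, each independently $k\succ j$ or $j\succ k$ with probability $1/2$. Keep the half in which the expert with the smaller block loss comes first, breaking ties arbitrarily. Insert $k$ in the last remaining slot.

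This uses exactly $d$ blocks and does not depend on the learner. Append the other $m$ experts to obtain a ranking $\sigma$ of $[N]$. Insertions preserve relative order, so in every block $\sigma$ picks an expert with the smaller block loss.

\paragraph{Regret against the ranking.}
Each coin is independent of the past and of the current awake set, so the learner's expected loss is $T/2$. The loss of $\sigma$ on a block is distributed as $(n-|X|)/2$, where $X$ is a sum of $n$ independent uniform signs. Since $\E X^2=n$ and $\E X^4\le3n^2$, H\"older's inequality gives
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\sqrt{n/3}.
\]
Hence $\E\Reg_T(\sigma)=\frac d2\,\E|X|\ge\sqrt{dT/12}$.

\paragraph{The comparator.}
Put $\varepsilon=1/(30\sqrt n)$. Let $u$ divide mass $1/m$ among experts $1,\dots,m$ in proportion to $1,\varepsilon,\varepsilon^2,\dots$, in the order of $\sigma$. Spread the remaining mass evenly over the other $m$ experts. Then $u_i\le1/m=2\pi_i$ for all $i$, so $\KL(u\|\pi)\le\ln2$. In each round $u$ loses at most $\varepsilon$ more than $\sigma$. Therefore
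\[
\E\Reg_T(u)\ge\sqrt{dT/12}-\varepsilon T=\Big(\frac1{\sqrt{12}}-\frac1{30}\Big)\sqrt{dT}\ge\frac14\sqrt{dT}.
\]
Some outcome of the coins attains at least this average, and that outcome fixes both the sequence and $u$. \qed

\subsection*{B.2 Proof of Theorem~\ref{thm:additive}}

Let $\beta=1/(4T)$. Use the losses $(\beta,0)$ as long as $p_t(1)>T^{-1/2}$. In the first round with $p_t(1)\le T^{-1/2}$, use $(0,1)$. After that round, use $(0,0)$.

Suppose that no such round occurs, and let $M=\sum_tp_t(1)>\sqrt T$. The regret against expert $2$ is $\beta M$, while $V_T\le\beta^2M$. So this regret exceeds $T^{1/4}\sqrt{V_T}$.

Otherwise the regret against expert $1$ is at least $1-T^{-1/2}-\beta T\ge1/4$. Also $V_T\le T\beta^2+T^{-1/2}\le2T^{-1/2}$, so $\frac16T^{1/4}\sqrt{V_T}\le\sqrt2/6<1/4$.

In both cases the strict inequality of the theorem holds against a single expert. By continuity it holds against a comparator with full support that is close enough to that expert. \qed

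\end{document}
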